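# The Cost of Truncation in the Best Linear Model Tree

Claude

*Autonomous unpublished manuscript*

The predictions of a linear model tree are often truncated to the range of the responses in each leaf. Loh, Chen, and Zheng showed that this is asymptotically harmless for a single correct linear model. This article finds how far their conclusion extends to trees. We consider axis-parallel splits on a fixed number $p$ of predictors, a design density bounded above and below on a cube, and a smooth regression function whose slope and curvature along each axis are bounded away from zero. Without noise, the smallest mean squared error attainable by a truncated tree has exact order $n^{-4(p+2)/(p^2+4p-1)}$, against $n^{-4/p}$ without truncation. The lower bound holds simultaneously for all trees with at least two observations per leaf, even those chosen with knowledge of the regression function. For Gaussian errors, we find the noise level at which the loss disappears. In the noiseless case, Winsorizing the predictors also loses a power of $n$, whereas widening the truncation range by any fixed fraction loses at most a constant factor.

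Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *correlation and regression analysis, nonparametric statistics*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Extrapolation, lower bound, minimax rate, regression tree

## 1. INTRODUCTION

A linear model tree estimates a regression function $f$ from observations $(x_1,y_1),\ldots,(x_n,y_n)$ by dividing the predictor space into boxes and fitting a linear function in each. The data in a box seldom reach its corners, so some predictions are extrapolations. Loh et al. [2007] studied four ways to restrain them. The simplest, also used by Kim et al. [2007], confines each prediction to the range of the responses in its leaf. Theorems 3.5 and 3.6 of Loh et al. show that, for one correctly specified linear model, none of the four changes the limiting mean squared error (MSE).

To see what can happen in a tree, let $f$ be the sum of two predictors and suppose that there is no noise. Least squares recovers $f$ in every leaf with three noncollinear points. Truncation then flattens the fit near the upper right and lower left corners of the leaf. The damage in one leaf is small, but every split creates two more such corners. When $f$ is curved, many splits are needed, and the damage competes with the approximation error.

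Can a better splitting algorithm avoid this loss? It might, for instance, arrange that a training point lies very near each of the corners that matter. We show that this improves matters by a limited amount, and that no other choice of splits does better. Suppose that the design density is bounded above and below on $[0,1]^p$, and that $f$ is smooth, with slope and curvature bounded away from zero along each axis. Then the best truncated tree has noiseless error of exact order

$$n^{-4(p+2)/\Delta},\qquad \Delta=p^2+4p-1.$$

For two predictors this is $n^{-16/11}$, while the untruncated rate is $n^{-2}$. With Gaussian errors of variance $\sigma^2\le1$, truncated trees can attain the untruncated minimax rate if and only if $\sigma$ is at least of order

$$\sigma_n=n^{-(2p+9)/(2\Delta)}.$$

The exponent has a simple informal explanation. If the leaves have side $h$, a cut has about $h/\delta$ positions that differ at accuracy $\delta$. Each of its two new corners has a training point within distance $\delta$ with probability about $n\delta^p$. The best accuracy should therefore satisfy $(h/\delta)(n\delta^p)^2\approx1$. Balancing the truncation error $\delta^{p+2}$ of a leaf against its approximation error $h^{p+4}$ gives the stated rate. The difficulty is that a tree may also contain many long, thin leaves, which cost little and have far more possible positions. A pruning lemma overcomes this.

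Earlier work on truncation mostly gives upper bounds. Györfi et al. [2002, Theorem 11.3] and Mourtada et al. [2021] truncate least squares at a known bound on $|f|$, which cannot move a prediction away from $f$. The PILOT algorithm [Raymaekers et al. 2023] combines data-dependent truncation with Winsorization and is consistent for additive models. The lower bounds of Tan et al. [2022] and the oracle inequalities of Xu et al. [2026] concern trees with constant leaves. We know of no published result that determines the cost of truncation after optimizing over the tree.

The untruncated rates that serve as our benchmark are known for general estimators. See Stone [1982] for fixed noise, Krieg and Sonnleitner [2024] for noiseless random designs, and DeVore et al. [2025] for the dependence on the noise level. Counting partitions to handle data-dependent trees is also standard [Nobel 1996; Donoho 1997], and our pruning recursion resembles that of Breiman et al. [1984].

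Section 2 describes the methods and a tree that seeks out training points for its corners. Section 3 proves matching bounds for truncation to the leaf range. Section 4 treats the other three methods, and Section 5 notes what remains open.

## 2. THE METHODS

Let $Q=[0,1]^p$. A *tree* is obtained from $Q$ by repeatedly splitting a box according to whether one coordinate exceeds a threshold. We require at least two training points in each leaf. A *linear model tree* also has an affine function $\ell_B$ for each leaf $B$. In our lower bounds, the splits and the functions $\ell_B$ may depend in any way on the data and on $f$.

Let $y_B^-$ and $y_B^+$ be the smallest and largest responses in a node $B$. The untruncated prediction at a point $x$ of a leaf $B$ is $\hat f(x)=\ell_B(x)$. We number its modifications as in Loh et al. [2007].

*Type 1.* Predict the point of $[y_B^-,y_B^+]$ nearest to $\ell_B(x)$.

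*Type 2.* Do the same after extending this interval by $c(y_B^+-y_B^-)$ at each end, where $c>0$ is fixed.

*Type 3.* Do the same with the interval $[y_Q^-,y_Q^+]$ of the root.

*Type 4 (Winsorization).* Predict $\ell_B(x_w)$, where $x_w$ is the point nearest to $x$ in the smallest axis-parallel box containing the training points of $B$.

We measure accuracy by

$$R=E_*\{\hat f(x_*)-f(x_*)\}^2,$$

where $E_*$ averages over a new point $x_*$. Thus the prediction MSE is $R+\sigma^2$. Table I summarizes the noiseless results.

Table I. Order of the Smallest Attainable $E(R)$ under Conditions 3.1–3.3 with $\sigma=0$

| Method | General $p$ | $p=2$ |
|---|---|---|
| Untruncated, or type 2 | $n^{-4/p}$ | $n^{-2}$ |
| Type 3, for $p\ge2$ | $n^{-4/p}$ | $n^{-2}$ |
| Type 4 | between $n^{-12/(3p+1)}$ and $n^{-12/(3p+2)}$ | between $n^{-12/7}$ and $n^{-3/2}$ |
| Type 1 | $n^{-4(p+2)/\Delta}$ | $n^{-16/11}$ |

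The last rate is attained by the following *corner-seeking tree*. For $h>0$, define

$$\delta_h=(n^2h)^{-1/(2p-1)}.$$

Let $h=1/K\ge4n^{-1/p}$, where $K$ is an integer. Call the first $n_0=\lfloor n/2\rfloor$ of the $x_i$ the *building points*, and take from them $p$ fixed disjoint groups of size $n'=\lfloor n/(2p)\rfloor$.

The tree is grown in $p$ rounds. In round $j$, each current box is cut into $K$ pieces along axis $j$. Let $l(t)$ and $v(t)$ be the lowest and highest corners of the box, with their $j$th coordinates replaced by $t$. The $i$th cut, $1\le i<K$, is chosen as follows.

1. Try $r=\delta_h,2\delta_h,4\delta_h,\ldots$ in turn, as long as $r\le n^{-1/p}$.
2. For each $r$, examine positions $t$ spaced $2r$ apart in the window $[(i-\frac14)h,(i+\frac14)h]$, starting from its left end.
3. Cut at the first position for which both cubes $v(t)-(0,r)^p$ and $l(t)+(0,r)^p$ contain a point of group $j$. Call $r$ the *radius* of the cut.
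4. If the search fails for every $r$, cut at $ih$ and define the radius to be $2h$.

The result has $h^{-p}$ leaves, with sides between $h/2$ and $3h/2$. The responses play no part in its construction.

## 3. THEORETICAL PROPERTIES

Fix $p\ge1$, $0<a\le1/2$, and $A\ge4$. The first two conditions below apply throughout. The third is used only where stated.

*Condition* 3.1. The points $x_1,\ldots,x_n,x_*$ are independent, with a common density on $Q$ that lies between $a$ and $A$. The responses are $y_i=f(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the points. The value $\sigma\in[0,1]$ may depend on $n$.

*Condition* 3.2. The function $f$ is twice continuously differentiable on $Q$, with $a\le\partial_jf\le A$ and $|\partial_j\partial_lf|\le A$ for all $j,l$.

*Condition* 3.3. For every $j$, $|\partial_j^2f|\ge a$ on $Q$.

An example is $f_0(t_1,\ldots,t_p)=\sum_j(t_j+t_j^2)$. Negative slopes are covered by reflecting the corresponding axes.

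The letters $b$ and $C$ denote positive constants that may change from line to line. They depend only on $p,a,A$ and, for type 2, on $c$. We take $n$ sufficiently large. For a box $B$, let $|B|$ be its volume and $w_B$ its longest side. Note that $R$ lies between $a$ and $A$ times $\int_Q(\hat f-f)^2$.

The lower bound rests on three lemmas. The first shows that an accurate tree has most of its volume in small leaves.

LEMMA 3.4. *Under Condition* 3.3, *every linear model tree, untruncated or of any of the four types, satisfies $R\ge b\sum_B|B|w_B^4$, where the sum is over its leaves.*

PROOF. On a line through $B$ parallel to its longest side, $\hat f$ has at most three affine pieces. It is therefore affine on an interval of length $3\tau$, where $\tau=w_B/9$. For $t$ in the first third of this interval, $g=f-\hat f$ satisfies

$$|g(t)-2g(t+\tau)+g(t+2\tau)|\ge a\tau^2.$$

Hence $g(t)^2+g(t+\tau)^2+g(t+2\tau)^2\ge a^2\tau^4/6$, and the integral of $g^2$ along the line is at least $a^2\tau^5/6$. Now integrate over the cross section, whose area is $|B|/w_B$. □

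The second lemma is combinatorial. A *block* $D$ is a rectangular array of $m_1\times\cdots\times m_p$ consecutive grid points, and $\#D$ is its cardinality. A *grid tree* repeatedly splits a block into two nonempty blocks. To *prune* it is to turn some nodes into leaves by deleting their descendants. Given $H\ge1$, call a block *short* if all $m_j\le H$.

LEMMA 3.5. *Let the root be an $N\times\cdots\times N$ block, let $1\le H\le N$, and put $V=(N/H)^p$. For each $k$ there is a family $\mathcal F_k$ of at most $(16pe^5H)^k$ grid trees with $k$ leaves such that the following holds. Every grid tree with at least three quarters of its points in short leaves can be pruned to a member of $\mathcal F_k$ for some $k\ge V/4$.*

PROOF. If a split divides a side into $m'$ and $m''$ points, call $\rho=\min(m',m'')$ its *width*. Let $\mathcal F_k$ consist of the grid trees with $k$ leaves whose widths satisfy

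$$\sum_{\text{splits}}\sqrt{\rho/H}\le5(k-1).\tag{1}$$

There are at most $4^{k-1}$ tree shapes. Each split is determined by its axis, the choice of its narrower child, and its width. The number of sequences of widths satisfying (1) is at most

$$\Big(e^5\sum_{\rho\ge1}e^{-\sqrt{\rho/H}}\Big)^{k-1}\le(2e^5H)^{k-1}.$$

This gives the stated bound on the size of $\mathcal F_k$.

Now fix a grid tree. Give a split the score $1$ if $\rho<H$, and the score $1-\frac14\sqrt{\rho/H}$ otherwise. Let $S(D)\ge0$ be the largest total score of a pruned subtree rooted at the node $D$. Let $\theta(D)$ be the fraction of the points of $D$ that lie in short leaves of the unpruned tree, and put $U(D)=\prod_j\max(1,m_j/H)$. We claim that

$$S(D)\ge\Psi(D):=\{\theta(D)-\tfrac12\}U(D)+\tfrac12\sqrt{U(D)}-1.\tag{2}$$

At a short leaf, $\theta=U=1$ and $\Psi=0$. At any other leaf, $\theta=0$ and $\Psi<0$.

Suppose that (2) holds for the children $D_1,D_2$ of $D$. Write $U=U(D)$, $U_i=U(D_i)$, $q_i=\#D_i/\#D$, and $t_i=q_iU/U_i$. The ratio $U(D)/\#D=\prod_j\max(1/m_j,1/H)$ cannot decrease on passing to a child, so $0<t_i\le1$. Since $S(D_i)\ge\max\{0,\Psi(D_i)\}\ge t_i\Psi(D_i)$, we obtain

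$$S(D_1)+S(D_2)\ge\{\theta(D)-\tfrac12\}U+\tfrac12\sum_it_i\sqrt{U_i}-2.\tag{3}$$

If $\rho<H$, use $U_i\le U$ to get $\sum_it_i\sqrt{U_i}=\sum_iq_iU/\sqrt{U_i}\ge\sqrt U$. If $\rho\ge H$, then $t_1=t_2=1$, $U=U_1+U_2$, and $\min_iU_i\ge\rho/H$. Therefore

$$\sum_it_i\sqrt{U_i}\ge\sqrt U+\tfrac12\sqrt{\min_iU_i}\ge\sqrt U+\tfrac12\sqrt{\rho/H}.$$

In either case, adding the score of the split to (3) proves (2).

Take a pruned tree of maximal score at the root, and let it have $k$ leaves. Each split scores at most one, so (2) gives $k-1\ge V/4-1$. The total score is nonnegative, so the splits with $\rho\ge H$ contribute at most $4(k-1)$ to the sum in (1). The others contribute at most $k-1$. □

We connect trees with grid trees through a shifted grid. Let $N$ be an integer with $\delta=1/N\le h\le1/2$, and put

$$H=2h/\delta,\qquad V=(N/H)^p=(2h)^{-p}.$$

For $s\in(0,\delta)^p$, let $G_s=s+\delta\{0,\ldots,N-1\}^p$. The *trace* of a node $B$ is $B\cap G_s$. If it is nonempty, it is a block $D$, with lowest and highest corners $z^-$ and $z^+$, and

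$$B\subset\widetilde D:=\prod_j(z_j^--\delta,\ z_j^++\delta).$$

We say that a tree has *resolution* $h$ if its leaves with $w_B>h$ have total volume at most $1/16$.

Suppose that each block $D$ of each $G_s$ is given a nonrandom *penalty* $\kappa_D\ge0$ on $\widetilde D\times\widetilde D$, jointly measurable in its arguments and $s$. A measurable function $g\ge0$ *dominates the penalties* on a tree if, for every $s$, each node with nonempty trace $D$ contains two distinct training points $x',x''$ such that

$$\sum_{z\in D}g(z)\ge\kappa_D(x',x'').$$

LEMMA 3.6. *Let $\gamma=(16pA^2e^{21})^{-1}$, and suppose that every block satisfies*

$$n^2\int_{\widetilde D}\int_{\widetilde D}e^{-\kappa_D(x',x'')}\,dx'\,dx''\le\frac\gamma H\Big(1+\frac{\#D}{H^p}\Big)^2.\tag{4}$$

*Then, with probability at least $1-4e^{-V}$, every function $g$ that dominates the penalties on some tree of resolution $h$ satisfies $\int_Qg\ge\delta^pV/4$.*

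PROOF. Set $\kappa_D=\infty$ outside $\widetilde D\times\widetilde D$, and define

$$W_s=\sum_{k\ge V/4}\ \sum_{T\in\mathcal F_k}\ \sum_{i_1,l_1,\ldots,i_k,l_k}\ \prod_{t=1}^k\exp\{-\kappa_{D_t}(x_{i_t},x_{l_t})\}.$$

Here $D_1,\ldots,D_k\subset G_s$ are the leaves of $T$, and the inner sum is over $2k$ distinct sample indices. Let $W$ be the average of $W_s$ over $s$. Since $\sum_t\#D_t/H^p=V$, independence and (4) give

$$E(W)\le e^{2V}\sum_{k\ge V/4}(16pe^5H)^k(A^2\gamma/H)^k=e^{2V}\sum_{k\ge V/4}e^{-16k}\le2e^{-2V}.$$

Hence $W<e^{-V}/2$ with probability at least $1-4e^{-V}$.

Suppose that $g$ dominates the penalties on a tree of resolution $h$, and that $\int_Qg<\delta^pV/4$. The average over $s$ of $\sum_{z\in G_s}g(z)$ is $\delta^{-p}\int_Qg<V/4$. The average fraction of $G_s$ in leaves with $w_B>h$ is at most $1/16$. By Markov's inequality, for at least half of the shifts the sum is at most $V$ and the fraction is at most $1/4$.

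Fix such a shift. The nonempty traces of the nodes form a grid tree. A leaf with $w_B\le h$ has a short or empty trace, because $h/\delta+1\le H$. By Lemma 3.5, the grid tree can be pruned to a member of $\mathcal F_k$ with $k\ge V/4$.

The leaves of the pruned grid tree are traces of disjoint nodes of the original tree. These nodes supply $2k$ distinct training points, whose penalties sum to at most $V$. Thus $W_s\ge e^{-V}$ for at least half of the shifts, and $W\ge e^{-V}/2$. □

The first theorem does not need Condition 3.3. In particular, it applies when a linear model is correct.

THEOREM 3.7 (TYPE 1, GIVEN RESOLUTION). *There is a constant $b>0$ such that, for $n^{-1/p}\le h\le1/2$, the following holds with probability at least $1-4\exp\{-(2h)^{-p}\}$. If $\max_i|\varepsilon_i|\le b\delta_h$, then every type 1 tree of resolution $h$ satisfies*

$$R\ge b\,h^{-p}\delta_h^{p+2}=b\,h^2(nh^p)^{-2(p+2)/(2p-1)}.$$

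*This remains true if the $\ell_B$ are arbitrary measurable functions.*

PROOF. Take $N=\lceil\Lambda/\delta_h\rceil$, where $\Lambda\ge1$ is a constant chosen below. Since $\delta_h\le h$, we have $\delta_h/(2\Lambda)\le\delta\le\delta_h/\Lambda\le h$. Define

$$\phi(u)=\tfrac12(a\|u\|_1-2pA-1)_+^2,\qquad\kappa_D(x',x'')=\phi\Big(\frac{x'-z^+}\delta\Big)+\phi\Big(\frac{x''-z^-}\delta\Big).$$

Because $e^{-\phi}$ is integrable, the left side of (4) is at most

$$Cn^2\delta^{2p}=2Cn^2h\delta^{2p-1}/H\le2C\Lambda^{-(2p-1)}/H.$$

Thus (4) holds for a sufficiently large $\Lambda$.

With $b\le1/(2\Lambda)$, the assumption on the errors gives $\max_i|\varepsilon_i|\le\delta$. Consider a node with trace $D$, and let $x'$ and $x''$ be distinct training points in it with the largest and smallest responses. Every leaf below the node has its range inside the range of the node. Therefore $\hat f(z^+)\le f(x')+\delta$.

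No coordinate of $x'$ exceeds the corresponding coordinate of $z^+$ by more than $\delta$. The mean value theorem and Condition 3.2 then give

$$f(z^+)-\hat f(z^+)\ge a\|x'-z^+\|_1-2pA\delta-\delta.$$

The same argument bounds $\hat f(z^-)-f(z^-)$ from below in terms of $x''$. A sum of nonnegative terms over $D$ is at least the average of its terms at $z^+$ and $z^-$, even if these points coincide. Hence $g=(\hat f-f)^2/\delta^2$ dominates the penalties, and Lemma 3.6 yields $R\ge a\delta^{p+2}(2h)^{-p}/4$. □

Put $h_1=n^{-(p+2)/\Delta}$. Direct calculation gives

$$nh_1^p=n^{(2p-1)/\Delta},\qquad\delta_{h_1}=n^{-(p+4)/\Delta},\qquad h_1^{-p}\delta_{h_1}^{p+2}=h_1^4.\tag{5}$$

THEOREM 3.8 (TYPE 1, LOWER BOUND). *Suppose that Condition* 3.3 *holds and $\sigma\le\sigma_n$. With probability tending to one, every linear model tree of type 1 satisfies*

$$R\ge b\,n^{-4(p+2)/\Delta}.$$

PROOF. If a tree does not have resolution $h_1$, Lemma 3.4 gives $R\ge bh_1^4$. For all other trees, the bound follows from Theorem 3.7 and (5). The assumption on the errors fails with probability at most $2n\exp(-bn^{1/\Delta})$, because $\delta_{h_1}^2/\sigma_n^2=n^{1/\Delta}$. □

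We turn to upper bounds. Fix an integer $L\ge4$, with $L\ge2A/(ac)$ in the case of type 2. Call a box *well filled* if, when it is divided into $L^p$ congruent sub-boxes $B'$, each contains between $an_0|B'|/2$ and $2An_0|B'|$ building points. Let $d^+(B)$ and $d^-(B)$ be the sup-norm distances from the highest and lowest corners of $B$ to the nearest building points in $B$, and put

$$\omega(B)=d^+(B)^{p+2}+d^-(B)^{p+2}.$$

LEMMA 3.9. *Suppose that a tree is determined by the building points and has $k$ leaves, all well filled. Fit each leaf by least squares, using all its observations. Then, conditionally on the building points,*

$$E(R)\le C\Big\{\sum_B|B|w_B^4+\frac{k\sigma^2}n+\Omega\Big\},$$

*where $\Omega=0$ without truncation and for type 2, $\Omega=\sum_B\omega(B)$ for type 1, and $\Omega=\omega(Q)$ for type 3.*

PROOF. The absolute value of an affine function $\ell$ has its supremum over $B$ at a corner, and is at least half that value on the sub-box at that corner. Hence

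$$\sum_{x_i\in B}\ell(x_i)^2\ge bn|B|\sup_B\ell^2.$$

In particular, the least squares fit is unique.

Apply this inequality to $\ell_B-\ell_0$, where $\ell_0$ is an affine Taylor approximation with $|f-\ell_0|\le Cw_B^2$ on $B$. The values of $\ell_B-\ell_0$ at the data form an orthogonal projection, of rank $p+1$, of the values $f(x_i)-\ell_0(x_i)+\varepsilon_i$. The conditional expected number of observations in $B$ is at most $3An|B|$. Therefore

$$E\sup_B(\ell_B-f)^2\le C\{w_B^4+\sigma^2/(n|B|)\}.\tag{6}$$

This proves the untruncated case.

Truncation to an interval $I$ increases the absolute error by at most the distance from $f(x)$ to $I$. We bound the amount $u(x)\ge0$ by which $f(x)$ exceeds the upper end of $I$. The lower end is treated in the same way.

For $x\in B$, let $F_x$ be the event that no observation with $i>n_0$ has $x_i\in B$, $f(x_i)\ge f(x)$, and $\varepsilon_i\ge0$. Outside $F_x$ we have $u(x)=0$ for all three types. Let $\mu$ be the design distribution, and put $q(x)=\mu\{z\in B:f(z)\ge f(x)\}$. Then $P(F_x)\le e^{-nq(x)/4}$. Since $f(x_*)$ has no atoms,

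$$\int_BP(F_x)\,d\mu(x)\le\int_0^\infty e^{-nq/4}\,dq=4/n.\tag{7}$$

Let $\xi^+$ and $\xi^-$ maximize and minimize $f$ among the building points in $B$. Their errors $\varepsilon^+$ and $\varepsilon^-$ are independent of $F_x$. For type 1,

$$u(x)\le\{f(x)-f(\xi^+)\}_++|\varepsilon^+|\,1_{F_x}.$$

The first term is at most $pAd^+(B)$, and it vanishes beyond sup-norm distance $pAd^+(B)/a$ from the highest corner. Together with (7), this gives $E\int_Bu^2\,d\mu\le C\{\omega(B)+\sigma^2/n\}$. For type 3, take $\xi^+$ to be the maximizer among all building points. The squared first terms then have total integral at most $C\omega(Q)$.

For type 2, let $P_B$ be the sum of the side lengths of $B$. The two extreme sub-boxes are occupied, so

$$\sup_Bf-f(\xi^+)\le AP_B/L\le caP_B/2\le c\{f(\xi^+)-f(\xi^-)\}.$$

It follows that $u(x)\le(1+c)(|\varepsilon^+|+|\varepsilon^-|)1_{F_x}$, and (7) finishes the proof. □

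LEMMA 3.10. *The radius $r_*$ of each cut of the corner-seeking tree satisfies $E(r_*^{p+2})\le C\delta_h^{p+2}$.*

PROOF. Consider a cut in round $j$, and condition on the earlier groups. This fixes the box and leaves the distribution of group $j$ unchanged. For a trial value $r\le n^{-1/p}\le h/4$, there are at least $h/(4r)$ candidate positions. Their cubes are disjoint and lie in $Q$.

Suppose first that the group has a Poisson number of points with mean $n'/2$. The cubes are then occupied independently, each with probability at least $bnr^p$. The probability that all candidates fail is at most

$$\exp\{-b(h/r)(nr^p)^2\}=\exp\{-b(r/\delta_h)^{2p-1}\}.$$

Adding points cannot cause failure, and the Poisson number is at most $n'$ with probability at least one half. The bound therefore holds for the actual group after multiplication by two.

The last trial value exceeds $n^{-1/p}/2$. Writing $M=nh^p$, we obtain

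$$E(r_*^{p+2})\le C\delta_h^{p+2}\Big\{1+\sum_{m\ge0}2^{m(p+2)}e^{-b2^{m(2p-1)}}\Big\}+Ch^{p+2}e^{-bM^{1/p}}.$$

The series converges. The last term is at most $C\delta_h^{p+2}$, because $h/\delta_h=M^{2/(2p-1)}$. □

In the remaining upper bounds, we fit the leaves by least squares when they are all well filled. Otherwise we use a single leaf and predict the mean response, whose conditional expected error is at most $C$. Put $h_\sigma=(\sigma^2/n)^{1/(p+4)}$.

THEOREM 3.11 (TYPE 1, UPPER BOUND). *The corner-seeking tree with $K=\lfloor1/\max(h_1,h_\sigma)\rfloor$ and type 1 truncation satisfies*

$$E(R)\le C\{n^{-4(p+2)/\Delta}+(\sigma^2/n)^{4/(p+4)}\}.$$

PROOF. Divide $Q$ into cubes of side $h/J$, where $J$ is a large fixed integer. By (5), $nh^p$ is at least a positive power of $n$. Chernoff's inequality shows that, with probability at least $1-C\exp(-n^b)$, each cube contains between $0.9$ and $1.1$ times its expected number of building points.

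For $J$ large enough, any box with sides at least $h/(2L)$ lies between two unions of these cubes whose volumes are within ten percent of its own. On the stated event, every leaf is therefore well filled. The complementary event makes a negligible contribution to $E(R)$.

The highest corner of a leaf is either that of $Q$ or the point $v(t)$ of one of the cuts. In the second case $d^+(B)\le r_*$. Indeed, after a successful search the occupied cube lies in the leaf, whose sides are at least $h/2$. After a failed search, $d^+(B)\le3h/2<r_*$. In the first case, the same bounds on the sides give $d^+(B)\le3d^+(Q)$. The lowest corners behave likewise.

Each of the $h^{-p}-1$ cuts accounts for one highest and one lowest corner. Also $P\{d^\pm(Q)>r\}\le e^{-an_0r^p}$, so

$$E\,\omega(Q)\le Cn^{-1-2/p}.\tag{8}$$

Lemmas 3.9 and 3.10 now give

$$E(R)\le C\Big\{h^4+\frac{\sigma^2}{nh^p}+h^{-p}\delta_h^{p+2}+n^{-1-2/p}\Big\}.$$

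The first two terms are at most $C(h_1^4+h_\sigma^4)$. The third decreases in $h$ and is at most $h_1^4$ by (5). The fourth is at most $h_1^4$ because $\Delta\ge4p$. □

## 4. COMPARISON WITH OTHER METHODS

We now ask whether the other three methods share the loss found for type 1. A fixed widening of the range is enough to remove it.

THEOREM 4.1 (NO TRUNCATION AND TYPES 2 AND 3). *Without truncation, with type 2, and with type 3 when $p\ge2$, there is a tree determined by the building points and $\sigma$ for which*

$$E(R)\le C\{n^{-4/p}+(\sigma^2/n)^{4/(p+4)}\}.$$

*Under Condition* 3.3, *every linear model tree of any kind satisfies $R\ge bn^{-4/p}$.*

PROOF. Let $h=\max(n^{-1/p},h_\sigma)$. The root is well filled with probability at least $1-Ce^{-bn}$. Starting there, divide a cube of side $w$ into $2^p$ equal cubes whenever $w\ge2h$ and all the new cubes are well filled. There are at most $h^{-p}$ leaves.

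A dyadic cube of side $w\ge2h$ can be a leaf only if one of its children is not well filled. By Chernoff's inequality, this has probability at most $Ce^{-bnw^p}$. Summing over dyadic $w$ gives

$$E\sum_B|B|w_B^4\le16h^4+C\sum_{w\ge2h}w^4e^{-b(w/h)^p}\le Ch^4.$$

The upper bound follows from Lemma 3.9 and (8), since $n^{-1-2/p}\le n^{-4/p}$ for $p\ge2$.

For the lower bound, a tree has at most $n$ leaves. Lemma 3.4 and convexity give $R\ge b\sum_B|B|^{1+4/p}\ge bn^{-4/p}$. □

Winsorization flattens the fit near the faces of a leaf. Lemma 3.6 applies to it with different penalties.

THEOREM 4.2 (TYPE 4). *Under Condition* 3.3, *with probability tending to one, every linear model tree of type 4 satisfies $R\ge bn^{-12/(3p+1)}$. A partition into equal cubes attains*

$$E(R)\le C\{n^{-12/(3p+2)}+(\sigma^2/n)^{4/(p+4)}\}.$$

PROOF. For the lower bound, let $h=n^{-3/(3p+1)}$ and $M=nh^p$, so that $M^{-6}=h^2$. By Lemma 3.4, we need only consider trees of resolution $h$. Take $N=\lceil\Lambda M^2/h\rceil$ for a large constant $\Lambda$.

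For a block $D$, let $j$ be the first axis with the largest $m_j$, and put

$$\lambda=\frac{\#D}{m_jH^{p-1}}\le\Big(\frac{\#D}{H^p}\Big)^{(p-1)/p}\le1+\frac{\#D}{H^p}.$$

For $x',x''\in\widetilde D$, write $t'=(z_j^+-x'_j)/\delta$ and $t''=(x''_j-z_j^-)/\delta$. Both exceed $-1$. Define

$$\kappa_D(x',x'')=\frac{a^2\lambda}{24}\{(t'-1)_+^3+(t''-1)_+^3\}.$$

The cross section of $\widetilde D$ perpendicular to axis $j$ has area at most $(4h)^{p-1}\lambda$. The left side of (4) is therefore at most

$$C\{nh^{p-1}\delta(\lambda+\lambda^{2/3})\}^2\le\frac{C}{\Lambda H}\Big(1+\frac{\#D}{H^p}\Big)^2.$$

Thus (4) holds when $\Lambda$ is large.

Consider a node with trace $D$, and let $x'$ and $x''$ be its training points with the largest and smallest $j$th coordinates. Because leaves are nonempty, every split on axis $j$ within the node has its threshold below $x'_j$. On any line parallel to that axis, the part of the node from $x'_j$ upward therefore lies in one leaf, and Winsorization makes $\hat f$ constant there.

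If $t'\ge0$, each of the $\lambda H^{p-1}$ grid lines of $D$ in this direction has $m=\lfloor t'\rfloor+1$ points in that part. Consecutive values of $f$ differ by at least $a\delta$. The sum of their squared deviations from any constant is at least

$$a^2\delta^2m(m^2-1)/12\ge a^2\delta^2(t'-1)_+^3/12.$$

The same argument applies to $x''$. Hence $g=(\hat f-f)^2/(\delta^2H^{p-1})$ dominates the penalties. Lemma 3.6 gives

$$R\ge b\delta^{p+2}H^{p-1}h^{-p}\ge b\delta^3/h\ge bh^2M^{-6}=bh^4.$$

For the upper bound, use cubes of side $h=1/K$, where $K=\lfloor1/\max(n^{-3/(3p+2)},h_\sigma)\rfloor$. They are all well filled with probability at least $1-C\exp(-n^b)$. In a leaf $B$,

$$|\hat f(x)-f(x)|\le\sup_B|\ell_B-f|+A\|x-x_w\|_1.$$

The distance $d$ from a given face to the nearest training point in $B$ satisfies $P(d>r)\le\exp(-anh^{p-1}r)$, where we set $d=h$ if $B$ is empty. That face contributes at most $Ch^{p-1}d^3$ to $\int_B\|x-x_w\|_1^2\,dx$. Summing over faces and leaves, and using (6), gives

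$$E(R)\le C\{h^4+\sigma^2/(nh^p)+h^2(nh^p)^{-3}\}.$$

The choice of $h$ completes the proof. □

Finally, we compare the methods at all noise levels. Fix the design density. For each kind of tree, define its *minimax risk* as the infimum, over algorithms that produce trees of that kind, of the supremum of $E(R)$ over functions satisfying Conditions 3.2 and 3.3.

COROLLARY 4.3. *Uniformly in $0\le\sigma\le1$, the minimax risk of type 1 trees has order*

$$n^{-4(p+2)/\Delta}+(\sigma^2/n)^{4/(p+4)}.$$

*For untruncated trees, type 2 trees, and type 3 trees with $p\ge2$, it has order*

$$n^{-4/p}+(\sigma^2/n)^{4/(p+4)}.$$

*The ratio of these two orders stays bounded if and only if $\sigma/\sigma_n$ stays bounded away from zero for large $n$.*

PROOF. The upper bounds are Theorems 3.11 and 4.1.

The lower bound $bh_\sigma^4$ holds for every estimator by the classical argument, which we recall. For $\sigma>0$, divide $Q$ into cubes of side $h$ comparable to $h_\sigma$. In each cube, either leave $f_0$ unchanged or add a smooth bump of height $\eta h^2$. For a small constant $\eta$, all these functions satisfy Conditions 3.2 and 3.3. Two that differ in one cube have squared $L^2$ distance of order $h^{p+4}$, and their sample distributions have Kullback–Leibler divergence at most $C\eta^2nh^{p+4}/\sigma^2\le1$. Assouad's lemma [Tsybakov 2009, Section 2.7] says that, for some member of such a family, the expected squared error is at least a constant times the number of cubes times this squared distance. This gives $bh_\sigma^4$.

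The term $n^{-4/p}$ is a lower bound by Theorem 4.1. For type 1, the term $h_1^4$ is a lower bound by Theorem 3.8 when $\sigma\le\sigma_n$. When $\sigma\ge\sigma_n$, it is at most $h_\sigma^4$, because $h_{\sigma_n}=h_1$. The last assertion follows from this identity and $n^{-4/p}=o(h_1^4)$. □

## 5. CONCLUSION

Under our conditions, the harmlessness established by Loh et al. [2007] extends to the convergence rate of the best tree at every fixed positive noise level. For truncation to the leaf range, it extends down to noise of order $\sigma_n$ and no further. Below that level, no method of choosing axis-parallel splits, pruning them, or fitting linear leaf models can recover the untruncated rate.

The results also rank the four methods when there is no noise and $p\ge2$. Since

$$\frac4p>\frac{12}{3p+1}>\frac{12}{3p+2}>\frac{4(p+2)}{p^2+4p-1},$$

the best trees of types 2 and 3 beat the best of type 4 by a power of $n$, and the latter beats the best of type 1 by another power. This gives a theoretical reason for a positive margin $c$. The ranking concerns rates for fixed $p$ and regular designs. It does not measure the protection that each method gives against outlying predictors.

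We have not found the exact exponent for Winsorization. Our upper bound for type 1 uses the known signs of the slopes of $f$, and the best rate for functions with vanishing slopes remains open. Oblique splits and averages of trees also lie outside the scope of the lower bounds.
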